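# Markets, random arrivals, and the time to approximate equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** How long does a decentralized market need to come close to Walrasian equilibrium when utilities are not quasilinear? We consider exchange economies with concave utilities, bounded trades, bounded marginal rates of substitution, and a marginal utility of money that varies by at most a fixed factor. A feasible outcome is $\varepsilon$-Walrasian if the traders' average loss, relative to their demands, is at most a fraction $\varepsilon$ of the largest possible value of a trade. Tâtonnement driven by one random trader at a time, with regret-matching used to clear the markets, reaches such an outcome in $\exp(O(1/\varepsilon^2))$ expected rounds. The bound does not depend on the number of goods or of traders, and needs no stability or substitutability assumption. Its exponent is optimal up to a constant: once any variation in the marginal utility of money is allowed, every uncoupled procedure needs $\exp(\Omega(1/\varepsilon^2))$ bits in the worst case. With bounded trades but no numeraire, and with approximate budgets and market clearing, a variant takes a number of rounds polynomial in the number of goods at each fixed accuracy.

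*JEL classification:* C7, D5

*Keywords:* Exchange economies; Walrasian equilibrium; Tâtonnement; Regret-matching; Income effects; Communication complexity

## 1. Introduction

Hart and Mas-Colell (2015) asked whether simple adaptive behavior leads a market to Walrasian equilibrium. They showed that regret-matching does so when utilities are quasilinear, by an argument that does not survive income effects. In this paper we allow income effects, and determine how long it takes to reach an approximate equilibrium.

Earlier work suggests a time exponential in the size of the economy. Tâtonnement may cycle (Scarf, 1960), and aggregate excess demand is essentially arbitrary (Debreu, 1974). Mechanisms that observe only aggregate excess demand need time exponential in the number of goods (Hirsch et al., 1989; Papadimitriou and Yannakakis, 2010). Approximation schemes for general utilities fix the number of goods or of traders (Deng et al., 2003; Garg et al., 2022). Fast dynamics rest on stability conditions (e.g., Goktas et al., 2025), and the general learning theorem of Tourky and Yannelis (2026) has the quoted prices explore the whole price space. We show that, when accuracy is measured against the size of the permitted trades, the time is bounded independently of the size of the economy. We know of no earlier bound of this kind for general concave utilities.

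Section 2 presents the model. Trades and marginal rates of substitution are bounded, and the marginal utility of money lies between some $\lambda>0$ and $1$.

In Section 3 we study the process, going back to Keisler (1996), in which a market-maker meets one random trader at a time and moves prices in the direction of that trader's demand. It comes close to supporting *each* Walrasian allocation, stable or not, in an expected time that depends only on $\lambda$ and the accuracy $\varepsilon$. The reason is revealed preference. A trader who is better off at the current prices than in equilibrium pushes prices toward that equilibrium. If such gains are small on average, the current prices already nearly support the equilibrium allocation. The average trader may push the wrong way, but a short run of favorable arrivals is enough. In Section 4 regret-matching is used to find the allocation and to stop, for a total of $\exp(O(1/(\lambda\varepsilon)^2))$ expected rounds.

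Section 5 drops the numeraire and the bounds on marginal utilities, and keeps the bound on trades. For fixed accuracy, with approximate budgets and market clearing, the number of rounds is then polynomial in the number of goods.

Sections 6 and 7 show that the exponent $1/\varepsilon^2$ cannot be improved, for any $\lambda<1$ and any uncoupled procedure. In the quasilinear case $O(1/\varepsilon^2)$ rounds suffice. Income effects thus raise the worst-case time to $\exp(\Theta(1/\varepsilon^2))$, and no further.

## 2. The economic model

There are $n$ *traders*, $m$ *goods*, and a numeraire called *money*. Trader $i$ has a concave utility function $u^i(y,t)$ of his net trade $y\in\mathbb R^m$ in goods and $t\in\mathbb R$ in money. Trades in goods are limited to $B:=[-1,1]^m$, and prices lie in $Q:=[0,1]^m$. We write $\mathbf 1_\ell$ for a unit vector and $\mathbf 1$ for the vector of ones.

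Given $\lambda\in(0,1]$, a *$\lambda$-economy* satisfies the following for every trader $i$, good $\ell$, and $h>0$:

- **(U1)** $u^i(y,t)\le u^i(y+h\mathbf 1_\ell,t)\le u^i(y,t+h)$.
- **(U2)** $\lambda h\le u^i(y,t+h)-u^i(y,t)\le h$ whenever $y\in B$ and $t,t+h\in[-2m,2m]$.

Quasilinear utilities correspond to $\lambda=1$. Put
$$U^i(y,q):=u^i(y,-q\cdot y),\qquad V^i(q):=\max_{y\in B}U^i(y,q).$$
A maximizer is a *demand* of $i$ at $q$. The function $U^i(\cdot,q)$ is concave. Changing one coordinate at a time, (U1) and (U2) give
$$|U^i(y,q)-U^i(y',q)|\le\|y-y'\|_1\qquad(y,y'\in B,\ q\in Q).\tag{1}$$

An *allocation* is $y=(y^1,\dots,y^n)\in B^n$ with $\sum_iy^i=0$. An *outcome* is a price vector $q\in Q$ together with an allocation. Markets therefore clear exactly, and all trades are paid for at the prices $q$. The *dissatisfaction* of trader $i$ and its normalized average are
$$r^i(q,y):=V^i(q)-U^i(y^i,q)\ge0,\qquad R(q,y):=\frac1{nm}\sum_ir^i(q,y).$$
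The outcome is *$\varepsilon$-Walrasian* if $R(q,y)\le\varepsilon$, and a *Walrasian equilibrium* if $R(q,y)=0$.

Equilibria exist. Indeed, take a pure Nash equilibrium of the concave game in which each trader maximizes $U^i$ over $B$ and an auctioneer maximizes $q\cdot\sum_iy^i$ over $Q$. A good in excess demand then has price $1$, and a good in excess supply has price $0$. By (U1), scaling down the long side of each such market hurts no one.

**Remarks.** *(a)* This is the model of Hart and Mas-Colell (2015) with their box of trades $[-b,b]^m$, and dissatisfaction is the loss they assign to their market-maker. If marginal rates of substitution are at most $K$, measure goods in units of $b$ and money in units of $Kb$ to get (U1). After rescaling utilities, (U2) holds for some $\lambda>0$ by compactness.

*(b)* The unit of loss is $m$, the largest possible value of a trade. This is the natural scale when traders deal in a positive fraction of the goods. If each deals in only a few, a meaningful $\varepsilon$ must shrink with $m$. There is thus no conflict with hardness results that measure a trader's loss against his own optimal utility (Deligkas et al., 2026).

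## 3. Random-arrival tâtonnement

Fix a step size $\eta>0$ and any $q_0\in Q$. At time $k$ a trader is drawn uniformly, independently of the past. He reports a demand $y_k$ at $q_k$, breaking ties in any way, and the market-maker sets
$$q_{k+1}:=\operatorname{proj}_Q(q_k+\eta y_k).\tag{2}$$
The projection truncates each price to $[0,1]$. No trade takes place during the process.

**Theorem 1.** *Let $(q^*,y^*)$ be any Walrasian equilibrium of a $\lambda$-economy. Under (2), the first time $k$ at which $(q_k,y^*)$ is $(2\eta/\lambda)$-Walrasian has expectation at most $2\exp(1/(2\eta^2))$.*

The proof compares each trader's welfare at $q$ with his welfare in equilibrium. Put
$$\Delta^i(q):=V^i(q)-V^i(q^*),\qquad G(q):=\frac1{nm}\sum_i[\Delta^i(q)]_+ .$$

**Lemma 2.** *For every $q\in Q$:*

*(i) If $\Delta^i(q)>0$ and $y$ is a demand of $i$ at $q$, then $(q^*-q)\cdot y\ge\Delta^i(q)$.*

*(ii) Both $R(q,y^*)$ and $\frac1{nm}\sum_i|\Delta^i(q)|$ are at most $2G(q)/\lambda$.*

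**Proof.** (i) Since $V^i(q^*)\ge U^i(y,q^*)$, we have
$$0<\Delta^i(q)\le u^i(y,-q\cdot y)-u^i(y,-q^*\cdot y).$$
The claim follows from (U2).

(ii) Let $a_i:=(q^*-q)\cdot y^{*i}$ and $b_i:=U^i(y^{*i},q)-V^i(q^*)$. Then $b_i\le\Delta^i$ and $r^i(q,y^*)=\Delta^i-b_i$. By (U2), $b_i\ge\lambda a_i$ when $a_i\ge0$, and $b_i\ge a_i$ when $a_i\le0$. Hence $[a_i]_+\le[\Delta^i]_+/\lambda$, and both $r^i$ and $|\Delta^i|$ are at most $[\Delta^i]_++[-a_i]_+$.

Market clearing gives $\sum_ia_i=0$, and so $\sum_i[-a_i]_+=\sum_i[a_i]_+$. Summing over $i$ yields the bound $(1+1/\lambda)G(q)\le2G(q)/\lambda$. $\square$

**Proof of Theorem 1.** Let $\tau$ be the first $k$ with $G(q_k)<\eta$. By Lemma 2(ii) it suffices to bound $\mathbb E[\tau]$. Define
$$\Phi(q):=\exp\left(-\frac{\|q-q^*\|_2^2}{2\eta^2m}\right),$$
so that $\exp(-1/(2\eta^2))\le\Phi\le1$ on $Q$. Projection does not increase the distance to $q^*$, and therefore
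$$\|q_{k+1}-q^*\|_2^2\le\|q_k-q^*\|_2^2-2\eta\,(q^*-q_k)\cdot y_k+\eta^2m .$$
Suppose that trader $i$ is drawn and $\Delta^i(q_k)>0$. Lemma 2(i) and the inequality $e^x\ge ex$ give
$$\frac{\Phi(q_{k+1})}{\Phi(q_k)}\ge\exp\left(\frac{\Delta^i(q_k)}{\eta m}-\frac12\right)\ge e^{1/2}\,\frac{\Delta^i(q_k)}{\eta m}.\tag{3}$$
For the other traders we use only that the ratio is positive. Thus, after any history with $\tau>k$,
$$\mathbb E[\Phi(q_{k+1})\mid\text{history}]\ge e^{1/2}\,\frac{G(q_k)}\eta\,\Phi(q_k)\ge e^{1/2}\,\Phi(q_k).$$
Until time $\tau$, then, $\Phi$ increases in expectation by at least $(e^{1/2}-1)\exp(-1/(2\eta^2))$ per step. Since $0\le\Phi\le1$, for every $T$ we get
$$(e^{1/2}-1)\exp(-1/(2\eta^2))\;\mathbb E[\min\{\tau,T\}]\le1.$$
Let $T\to\infty$ and note that $e^{1/2}-1>1/2$. $\square$

One process approaches all the equilibria, so there cannot be many that differ substantially.

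**Corollary 3.** *Suppose a $\lambda$-economy has $J$ Walrasian equilibria such that the prices $q,q'$ of any two satisfy $\frac1{nm}\sum_i|V^i(q)-V^i(q')|>\varepsilon$. Then $J\le10\exp(8/(\lambda\varepsilon)^2)$.*

**Proof.** Take $\eta=\lambda\varepsilon/4$ and $T=2\exp(1/(2\eta^2))$. By Lemma 2(ii), the $J$ sets $\{G<\eta\}$ are disjoint. By Markov's inequality each is visited by time $2T$ with probability at least $1/2$. Hence $J/2\le2T+1$. $\square$

**Remarks.** *(a)* Suppose each report is a point of $B$ within $\eta/10$ of a demand in every coordinate. Then $-1/2$ in (3) becomes $-3/5$, the factor $e^{1/2}$ becomes $e^{2/5}$, and Theorem 1 holds with the bound $3\exp(1/(2\eta^2))$.

*(b)* Theorem 1 concerns visits: the process may leave again. Keisler (1996) and Ermoliev et al. (2000) prove convergence results for stochastic tâtonnements under stability conditions on aggregate demand.

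*(c)* The distance to $q^*$ is the Lyapunov function of Arrow et al. (1959), who need a revealed-preference inequality for aggregate demand. We use it for individuals, for whom it always holds. The accounting is that of the perceptron (Novikoff, 1962). The resulting short description of approximate equilibrium prices is analogous to the small supports of Lipton et al. (2003) in games.

## 4. Clearing the markets by regret-matching

The market-maker does not know $y^*$. He must find a good allocation at the current prices when there is one. For fixed $q$ this amounts to maximizing $\sum_iU^i(y^i,q)$, which is a problem with transferable utility.

Fix $\varepsilon\in(0,1]$, and put $\eta:=\lambda\varepsilon/8$ and $S:=\lceil64/\varepsilon^2\rceil$. Every reported trade is rounded to a grid point of $B$, with error at most $\eta/10$ per coordinate.

A *clearing session* at $q$ has $S$ rounds. In round $s$ the market-maker posts surcharges $\pi_s\in[-1,1]^m$. Each trader reports a rounded maximizer $y^i_s$ of $U^i(y,q)-\pi_s\cdot y$ over $B$. Let $z_s:=\frac1n\sum_iy_s^i$. Starting from $\pi_1=0$, the surcharges follow the rule
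$$\pi_{s+1,\ell}:=\frac{\rho^+_{s,\ell}-\rho^-_{s,\ell}}{\rho^+_{s,\ell}+\rho^-_{s,\ell}},\qquad\text{where }\ \rho^\pm_{s,\ell}:=\Big[\sum_{s'\le s}(\pm1-\pi_{s',\ell})\,z_{s',\ell}\Big]_+$$
and $0/0:=0$. This is the deterministic regret-matching of Hart and Mas-Colell (2015), applied in each market to the two extreme surcharges. At the end each trader's reports are averaged, and the long side of each market is scaled down proportionally until it clears. The result is an allocation $\hat y$.

The *random-arrival procedure* repeats three steps, starting from any $q\in Q$:

1. Hold a clearing session at $q$.
2. Each trader reports $r^i(q,\hat y)/m$, rounded up by at most $\eta/10$. If the average report is at most $\varepsilon$, stop with the outcome $(q,\hat y)$.
3. Otherwise, draw a trader and update $q$ by (2).

The procedure is uncoupled: each trader uses only his own utility function. Each of his messages has $O(m\log(2/(\lambda\varepsilon)))$ bits.

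**Theorem 4.** *In every $\lambda$-economy, whatever $n$ and $m$, the random-arrival procedure stops at an $\varepsilon$-Walrasian outcome after an expected number of rounds at most*
$$\frac{300}{\varepsilon^2}\exp\left(\frac{32}{\lambda^2\varepsilon^2}\right).$$

This follows from Theorem 1 and the next lemma.

**Lemma 5.** *A clearing session at $q$ yields $R(q,\hat y)\le R(q,y)+2/\sqrt S+\eta/5$ for every allocation $y$.*

**Proof.** Fix a good and omit its index. The rule gives $\rho_s^+(1-\pi_{s+1})+\rho_s^-(-1-\pi_{s+1})=0$. Using $[a+b]_+^2\le([a]_++b)^2$, we see that $(\rho^+)^2+(\rho^-)^2$ grows in each round by at most $((1-\pi)^2+(1+\pi)^2)z^2\le4$. So $\rho_S^\pm\le2\sqrt S$. Summing over the goods, with $\bar z:=\frac1S\sum_sz_s$, we obtain
$$\|\bar z\|_1\le\frac1S\sum_s\pi_s\cdot z_s+\frac{2m}{\sqrt S}.\tag{4}$$
The final scaling changes the trades by $n\|\bar z\|_1$ in total. By (1), concavity, and (4),
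$$\frac1n\sum_iU^i(\hat y^i,q)\ge\frac1{nS}\sum_{s,i}\big[U^i(y^i_s,q)-\pi_s\cdot y_s^i\big]-\frac{2m}{\sqrt S}.$$
By (1), rounding costs at most $\eta m/5$ in each bracket. Each bracket is therefore at least $U^i(y^i,q)-\pi_s\cdot y^i-\eta m/5$. The surcharges cancel because $\sum_iy^i=0$. $\square$

**Proof of Theorem 4.** Reports in Step 2 are rounded up, so the final outcome is $\varepsilon$-Walrasian. Fix an equilibrium $(q^*,y^*)$. If $R(q,y^*)\le2\eta/\lambda=\varepsilon/4$, then by Lemma 5 the average report is at most $\varepsilon/4+\varepsilon/4+3\eta/10<\varepsilon$, and the procedure stops. By Theorem 1 and Remark (a) of Section 3, the expected number of sessions is at most $1+3\exp(32/(\lambda\varepsilon)^2)$. Each repetition takes $S+2\le67/\varepsilon^2$ rounds. $\square$

The guarantee can be extended from the average trader to every trader.

**Corollary 6.** *In every $\lambda$-economy, an outcome with $r^i\le5\varepsilon m$ for all $i$ can be reached in $\exp(O(1/(\lambda^2\varepsilon^4)))$ expected rounds.*

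**Proof.** Find an $\varepsilon^2$-Walrasian outcome. At most $\varepsilon n$ traders have $r^i>\varepsilon m$. Replace their trades by their demands, rounded to within $\varepsilon$ per coordinate. The resulting trades $\tilde y^i\in B$ all have dissatisfaction at most $\varepsilon m$, and their average $z$ has $\|z\|_\infty\le2\varepsilon$. The trades $(\tilde y^i-z)/(1+2\varepsilon)$ form an allocation and differ from $\tilde y^i$ by at most $4\varepsilon$ per coordinate. Apply (1). $\square$

**Remarks.** *(a)* Run the procedure successively with $\varepsilon=1/2,1/4,\dots$. Since $R$ is continuous, the accepted outcomes converge almost surely to the set of Walrasian equilibria.

*(b)* When $\lambda=1$, one session at $q=0$ is enough. In the proof of Lemma 5, the average over $s$ of trader $i$'s brackets is at least $V^i([\bar\pi]_+)-\eta m/5$, where $\bar\pi$ is the average surcharge. So $([\bar\pi]_+,\hat y)$ is $\varepsilon$-Walrasian after $O(1/\varepsilon^2)$ rounds.

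*(c)* For fixed $\varepsilon$ and $\lambda$, the expected work consists of $O(n)$ concave maximizations over $B$ and $O(nm)$ further operations.

*(d)* Searching until a regret test is passed is the idea of Foster and Young (2006). What is new here is the length of the search. As in classical tâtonnement, traders take prices as given and do not report strategically.

## 5. Economies without a numeraire

In this section only, there are $m\ge2$ goods and no money. Trader $i$ has an endowment $e^i\gg0$, and his net trades lie in $X^i:=\{x\in[-1,1]^m:x\ge-e^i\}$. His utility $u^i:X^i\to\mathbb R$ is continuous, quasi-concave, and strictly increasing. Prices lie in the unit simplex.

**Theorem 7.** *Let $\varepsilon\in(0,1)$ and $k:=\lfloor2\varepsilon^{-2}\ln m\rfloor$. There is an uncoupled procedure that, in every such economy, finds prices $p$ and trades $x^i\in X^i$ such that:*

*(i) every trader $i$ likes $x^i$ at least as much as every $x\in X^i$ with $p\cdot x\le-\varepsilon$;*

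*(ii) $\frac1n\sum_ix^i_\ell\le3\varepsilon$ for every good $\ell$;*

*(iii) $\frac1n\sum_i|p\cdot x^i|\le5\varepsilon$.*

*Its expected number of rounds is at most $(k+2)^2\,m^{2\varepsilon^{-2}\ln(1/\varepsilon)}$. In each round a trader reports at most one trade.*

**Proof.** For $x\in[-1,1]^m$, let $p\circ x$ be the price vector proportional to $(p_\ell e^{\varepsilon x_\ell})_\ell$. This is the exponential-weights update (see Cesa-Bianchi and Lugosi, 2006). Let $\mathrm{KL}$ denote relative entropy. Hoeffding's lemma gives, for every $p'$ in the simplex,
$$\mathrm{KL}(p'\|p)-\mathrm{KL}(p'\|p\circ x)\ge\varepsilon\,(p'-p)\cdot x-\varepsilon^2/2.\tag{5}$$
Also, $\mathrm{KL}(p'\|p)\le\ln m$ when $p$ is uniform.

*The search.* A *run* consists of prices $p_0,\dots,p_k$, with $p_0$ uniform. At $p_j$ a random trader reports a best trade $x$ subject to $p_j\cdot x\le-\varepsilon$, or $x=0$ if there is none. Then $p_{j+1}:=p_j\circ x$.

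By the argument of Arrow and Debreu (1954), there are prices $p^*$ and trades $x^{*i}$, optimal in $X^i$ subject to $p^*\cdot x\le0$, with $\sum_ix^{*i}\le0$. Moreover, $u^i(x)\ge u^i(x^{*i})$ implies $p^*\cdot x\ge0$. Otherwise a small move from $x$ toward $\mathbf 1$ would be affordable and better than $x^{*i}$.

Call $i$ *favored* at $p$ if some $x\in X^i$ has $p\cdot x\le-\varepsilon$ and $u^i(x)\ge u^i(x^{*i})$. Call $p$ *good* if at most $\varepsilon n$ traders are favored. The report of a favored trader has $(p^*-p)\cdot x\ge\varepsilon$, so by (5) it lowers $\mathrm{KL}(p^*\|p)$ by at least $\varepsilon^2/2$. If the first $k$ reports are all of this kind, then $\mathrm{KL}(p^*\|p_k)<\varepsilon^2/2$, and so no trader is favored at $p_k$. At a price that is not good, a favored trader is drawn with probability above $\varepsilon$. A run therefore contains a good price with probability at least $\varepsilon^k$.

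*The test.* Let $C^i(p)$ be the set of $x^i\in X^i$ that satisfy (i) and $p\cdot x^i\ge-\varepsilon$. It is compact and convex, it contains $\mathbf 1$, and it contains $x^{*i}$ if $i$ is not favored. So at a good $p$, some selection from the sets $C^i(p)$ has average at most $2\varepsilon\mathbf 1$.

At each price $p$ of the run, hold $k+1$ rounds, starting from uniform $\pi_0$. In round $s$ each trader reports a minimizer of $\pi_s\cdot x$ over $C^i(p)$. With $z_s$ the average report, put $\pi_{s+1}:=\pi_s\circ z_s$. Let $x^i\in C^i(p)$ be the time average of $i$'s reports, and stop if (ii) holds. Then (i) holds by construction, and (iii) follows from (ii) and $p\cdot x^i\ge-\varepsilon$.

If $p$ is good, then $\pi_s\cdot z_s\le2\varepsilon$ for all $s$. Summing (5) with $p'=\mathbf 1_\ell$ gives
$$\frac1n\sum_ix^i_\ell\le2\varepsilon+\frac\varepsilon2+\frac{\ln m}{\varepsilon(k+1)}\le3\varepsilon,$$
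so the test is passed. Repeat independent runs until this happens. The expected number of runs is at most $\varepsilon^{-k}\le m^{2\varepsilon^{-2}\ln(1/\varepsilon)}$, and each has at most $(k+2)^2$ rounds. $\square$

## 6. A fixed-point problem

This section develops the tool for the lower bound of Section 7. On $\mathbb R^d$ we use the normalized inner product $\langle\theta,\theta'\rangle:=\theta\cdot\theta'/d$ and its norm $|\theta|$. Protocols may be randomized and must succeed with probability at least $2/3$.

**Proposition 8.** *There are constants $L,c_1>0$ and $\gamma\in(0,1)$ such that the following holds for every large even $d$. Let $g:[-1,1]^d\to[-1,1]^d$ range over the maps each of whose coordinates is $L$-Lipschitz with respect to $|\cdot|$. Alice knows the first $d/2$ coordinates of $g$, and Bob knows the others. Then finding $\theta$ with $|g(\theta)-\theta|\le\gamma$ requires $\exp(c_1d)$ bits of communication.*

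Ganor et al. (2021) prove such a bound for maps that are Lipschitz as a whole. We need the stronger requirement on each coordinate. The construction follows the path embedding of Hirsch et al. (1989), the coding idea of Rubinstein (2016), and the use of local information in Babichenko and Rubinstein (2017). It starts from the following result, stated with a weaker bound than the original.

**Theorem** (Göös and Rubinstein, 2018, Lemmas 3 and 4; the latter is from Göös and Pitassi, 2014). *There are a finite set $\Sigma$, a function $\Gamma:\Sigma^2\to\{0,1\}$, and, for every large $N$, a directed graph $H=(\Omega,E)$ with at most $N$ vertices, degrees bounded by an absolute constant, and a distinguished vertex $o$, for which the following problem requires $\sqrt N$ bits. Alice has $\alpha\in\Sigma^E$ and Bob has $\beta\in\Sigma^E$. In the subgraph of edges $e$ with $\Gamma(\alpha_e,\beta_e)=1$, they must find a* solution*: either $o$, if its (in-degree, out-degree) is not $(0,1)$, or another vertex whose (in-degree, out-degree) is not $(1,1)$.*

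Distances between vertices ignore directions. Call $(\alpha,\beta)$ *admissible* if there is no solution within distance $1$ of $o$ in $H$. Other inputs are detected and solved with $O(1)$ bits.

Given an admissible input, delete from its subgraph all edges at vertices whose in-degree or out-degree exceeds $1$. Then delete the edges of all cycles of length at most $3$. The remaining graph $W$ consists of isolated vertices, directed paths, and cycles of length at least $4$. One path starts at $o$, and every other endpoint of a path is within distance $1$ of a solution.

In the rest of this section $\|\cdot\|$ is the maximum norm. Let $\mathcal S(\Omega)$ be the set of vectors in $[0,1]^\Omega$ with at most three nonzero coordinates. Call $v$ *heavy* in $x$ if $x_v\ge1/10$.

**Lemma 9.** *For each admissible input there is a map $F_{\alpha\beta}:\mathcal S(\Omega)\to\mathcal S(\Omega)$ such that:*

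*(i) it is Lipschitz, with an absolute constant;*

*(ii) $F_{\alpha\beta}(x)$ depends on $(\alpha,\beta)$ only through the edges of $H$ within distance $10$ of the heavy vertices of $x$;*

*(iii) if $\|F_{\alpha\beta}(x)-x\|\le1/200$, there is a solution within distance $4$ of the support of $x$.*

**Proof.** Identify each edge $(v,w)$ of $W$ with the segment from $\mathbf 1_v$ to $\mathbf 1_w$, of length $1$. Let $\overline W$ be the union of these segments, with path distance $\operatorname{dist}$. Considering equal, adjacent, and disjoint edges shows that
$$\tfrac12\min\{1,\operatorname{dist}(\xi,\xi')\}\le\|\xi-\xi'\|\le\min\{1,\operatorname{dist}(\xi,\xi')\}.\tag{6}$$
Let $\xi\oplus a$ be the point reached from $\xi$ by moving a signed length $a$ along the orientation, stopping if an endpoint is met. This operation is $1$-Lipschitz in each argument for $\operatorname{dist}$. A move by $\pm2$ that is not stopped ends at distance $2$.

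For $x\in\mathcal S(\Omega)$, put $\hat x_v:=0$ if $v$ is isolated in $W$, and otherwise
$$\hat x_v:=\big[x_v-\max\{x_w:\ w\ne v,\ w\text{ not adjacent to }v\text{ in }W\}\big]_+ .$$
Any two vertices in the support of $\hat x$ are adjacent. As $W$ has no triangles, this support lies in one edge. Let $s:=\sum_v\hat x_v$, and let $\xi:=\hat x/s\in\overline W$ when $s>0$.

Let $\chi(s)$ be $0$ for $s\le1/5$ and $1$ for $s\ge2/5$. Let $\sigma(s)$ be $-2$ for $s\le3/5$ and $2$ for $s\ge4/5$. Both are linear in between. Define
$$F(x):=(1-\chi(s))\,\mathbf 1_o+\chi(s)\,(\xi\oplus\sigma(s)),$$
with $F(x)=\mathbf 1_o$ when $s\le1/5$.

(i) As functions of $x$, the vector $\hat x$ is $2$-Lipschitz, $s$ is $8$-Lipschitz, and $\xi$ is $50$-Lipschitz on $\{s\ge1/5\}$. By (6), $F$ is Lipschitz on this set. If $s(x')<1/5\le s(x)$, then $\|F(x)-F(x')\|\le\chi(s(x))\le5(s(x)-s(x'))$.

(ii) The edges in question determine $W$ within distance $5$ of each heavy vertex. If no heavy $v$ has $\hat x_v\ge1/10$, then $s<1/5$ and $F(x)=\mathbf 1_o$. If some $v$ does, then $\hat x$ is supported on $v$ and a neighbor, and the whole move stays within distance $3$ of $v$.

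(iii) Put $x':=F(x)$. Suppose first that $x'\in\overline W$. Then $s(x')=1$ and $\xi(x')=x'$. The Lipschitz bounds give $s\ge4/5$ and $\|\xi-x'\|\le1/4$. Hence $x'=\xi\oplus2$, while $\operatorname{dist}(\xi,x')<1$ by (6). So the move was stopped at the last vertex of a path.

Suppose next that $x'\notin\overline W$. Then $0<\chi(s)<1$, so that $\sigma(s)=-2$, and $\xi\oplus(-2)\ne\mathbf 1_o$. Choose $v$ with $\hat x_v\ge1/10$; then $x'_v>0$. We have $v\ne o$, since otherwise $\xi\oplus(-2)=\mathbf 1_o$. So $v$ is in the supports of both $\xi$ and $\xi\oplus(-2)$, and these points are at distance less than $2$. The move was therefore stopped at the first vertex of a path, and that vertex is not $o$.

In both cases an endpoint other than $o$ is within distance $3$ of the support of $x$. $\square$

**Proof of Proposition 8.** We first split $F$ between the two players, and then reduce the dimension.

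*Splitting.* Define $\varrho:\mathbb R^\Omega\to\mathcal S(\Omega)$ by truncating all coordinates to $[0,1]$, subtracting the fourth largest, and taking positive parts. It is $2$-Lipschitz and is the identity on $\mathcal S(\Omega)$.

Let $\alpha[v]$ be the restriction of $\alpha$ to the edges within distance $10$ of $v$. Let $\Omega'$ be the set of all possible pairs $(v,\alpha[v])$, so $|\Omega'|=O(N)$. Alice's map is
$$A_\alpha(x):=\sum_v\varrho(x)_v\,\mathbf 1_{(v,\alpha[v])}\in\mathcal S(\Omega'),$$
which is $2$-Lipschitz on $\mathbb R^\Omega$. Bob puts $B_\beta(A_{\alpha'}(x)):=F_{\alpha'\beta}(x)$ for every $x\in\mathcal S(\Omega)$ and every $\alpha'$ with $(\alpha',\beta)$ admissible.

This is well defined and Lipschitz. Indeed, let $a=A_{\alpha'}(x)$ and $a'=A_{\alpha''}(x')$; then $\|x-x'\|\le\|a-a'\|$. If $\|a-a'\|<1/10$, then $\alpha'[v]=\alpha''[v]$ at every heavy vertex of $x$. So $F_{\alpha'\beta}(x)=F_{\alpha''\beta}(x)$ by Lemma 9(ii), and Lemma 9(i) applies. If $\|a-a'\|\ge1/10$, the two values differ by at most $1\le10\|a-a'\|$.

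Extend each coordinate of $B_\beta$ to $\mathbb R^{\Omega'}$ with the same Lipschitz constant, and compose with $\varrho$. We obtain $B_\beta:\mathbb R^{\Omega'}\to\mathcal S(\Omega)$, depending only on $\beta$, with an absolute Lipschitz constant $L'$. It satisfies $B_\beta\circ A_\alpha=F_{\alpha\beta}\circ\varrho$.

*Coding.* Put $\gamma:=1/(3200(1+L'))$. Choose vectors $c_\omega\in\{\pm1\}^{d/2}$, for $\omega\in\Omega\cup\Omega'$, whose pairwise normalized inner products lie in $[-\gamma,\gamma]$. By Hoeffding's inequality, random signs achieve this with $N$ exponential in $d$. For either index set, define
$$\operatorname{Enc}(x):=\tfrac13\sum_\omega x_\omega c_\omega,\qquad\operatorname{Dec}(\theta)_\omega:=3\langle\theta,c_\omega\rangle .$$
On $\mathcal S$, the map $\operatorname{Enc}$ takes values in the cube, is $2$-Lipschitz for the maximum norms, and satisfies $\|\operatorname{Dec}\operatorname{Enc}x-x\|\le3\gamma$. Also, $\|\operatorname{Dec}\theta-\operatorname{Dec}\theta'\|\le3|\theta-\theta'|$. Hence each coordinate of
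$$g(\theta^1,\theta^2):=\big(\operatorname{Enc}A_\alpha(\operatorname{Dec}\theta^2),\ \operatorname{Enc}B_\beta(\operatorname{Dec}\theta^1)\big)$$
is $L$-Lipschitz, for an absolute constant $L$.

Suppose $|g(\theta)-\theta|\le\gamma$, and put $a:=\operatorname{Dec}\theta^1\in\mathbb R^{\Omega'}$ and $x:=\operatorname{Dec}\theta^2\in\mathbb R^\Omega$. Both $\|a-A_\alpha(x)\|$ and $\|x-B_\beta(a)\|$ are at most $3\sqrt2\gamma+3\gamma\le8\gamma$. Therefore $\|x-F(\varrho x)\|\le8\gamma(1+L')$, and applying $\varrho$ gives $\|\varrho x-F(\varrho x)\|\le1/200$. By Lemma 9(iii), the players find a solution with $O(1)$ further bits. Finding $\theta$ thus takes at least $\sqrt N-O(1)$ bits. $\square$

## 7. Economies with small income effects: an impossibility result

We return to the model of Section 2. As in Hart and Mansour (2010), an *uncoupled procedure* is a communication protocol: each trader's messages depend only on his own utility function, the earlier messages, and random draws. The lower bound holds even if only the prices are required.

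**Theorem 10.** *For every $\lambda\in(0,1)$ there is $c>0$ such that, for all small enough $\varepsilon$, there are $n,m\le1/\varepsilon^2$ with the following property. Suppose an uncoupled procedure finds, with probability at least $2/3$, the prices of an $\varepsilon$-Walrasian outcome in every $\lambda$-economy with $n$ traders and $m$ goods. Then it uses at least $\exp(c/\varepsilon^2)$ bits in the worst case.*

To get the exponent $1/\varepsilon^2$, we must embed a $d$-dimensional fixed-point problem while losing only a factor of order $\sqrt d$ in accuracy. This uses a standard version of the theorem of Kashin (1977).

**Lemma 11.** *For $m=100D$ there are $h_1,\dots,h_D\in\{\pm1\}^m$ such that $\|\sum_ka_kh_k\|_1\ge(m/2)\|a\|_2$ for all $a\in\mathbb R^D$.*

**Proof.** Choose the rows $\xi_1,\dots,\xi_m$ of the matrix $(h_1,\dots,h_D)$ independently and uniformly from $\{\pm1\}^D$. Khintchine's inequality gives $\mathbb E|a\cdot\xi_1|\ge\|a\|_2/\sqrt2$ (Szarek, 1976). By symmetrization and the contraction principle (Ledoux and Talagrand, 1991, Chapter 4),
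$$\mathbb E\sup_{\|a\|_2=1}\Big(\mathbb E|a\cdot\xi_1|-\frac1m\sum_\ell|a\cdot\xi_\ell|\Big)\le2\,\mathbb E\Big\|\frac1m\sum_\ell\xi_\ell\Big\|_2\le2\sqrt{D/m}=\frac15 .$$
Since $1/\sqrt2-1/5>1/2$, some realization works. $\square$

**Proposition 12.** *Given $L>0$ and $\lambda,\gamma\in(0,1)$, there is $c_2>0$ with the following property. To every $g:[-1,1]^d\to[-1,1]^d$ with $L$-Lipschitz coordinates one can associate a $\lambda$-economy with $4d$ traders and $200d$ goods such that:*

*(i) each utility function depends on at most one coordinate of $g$;*

*(ii) the prices of any $(c_2/\sqrt d)$-Walrasian outcome determine, by a rule independent of $g$, a point $\theta$ with $|g(\theta)-\theta|\le\gamma$.*

**Proof.** Put $C:=16L^2/\gamma^2$ and $M:=C+1$. Choose $\delta>0$ with $8M\delta\le\gamma^2/32$ and $(1-\delta)/(1+\delta)\ge\lambda$. In particular, $\delta<1/2$.

*Step 1: prices.* Let $D:=2d$, $m:=100D$, and $Z:=[-1,1]^D$. With $h_k$ from Lemma 11, define
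$$z_k(q):=\frac{8\sqrt D}m\,h_k\cdot(q-\tfrac12\mathbf 1),\qquad P:=\{q\in[\tfrac14,\tfrac34]^m:z(q)\in Z\}.$$
The image of $[\frac14,\frac34]^m$ under $z(\cdot)$ has support function
$$\frac{2\sqrt D}m\Big\|\sum_ka_kh_k\Big\|_1\ge\sqrt D\,\|a\|_2\ge\|a\|_1 .$$
It therefore contains $Z$, and so $z(P)=Z$. We write points of $Z$ as $z=(\theta,\phi)$, with $\theta,\phi\in[-1,1]^d$.

*Step 2: traders.* Define the convex functions
$$a_j(\theta):=\max_{\xi\in[-1,1]^d}\big[g_j(\xi)+2C\langle\theta,\xi\rangle-C|\xi|^2\big],\qquad b(\theta):=C|\theta|^2.$$
Since $a_j(\theta)-b(\theta)=\max_\xi[g_j(\xi)-C|\theta-\xi|^2]$, we have
$$0\le a_j-b-g_j\le L^2/(4C)=\gamma^2/64.\tag{7}$$
Both functions are bounded by $M$ in absolute value. At every point of the cube each has a subgradient of $\ell_1$-norm at most $2C$.

Each trader is described by an affine function $w^i$ and a convex function $f^i$ on $Z$. For each $j=1,\dots,d$ there are four traders:

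| Type | $w^i(\theta,\phi)$ | $f^i(\theta,\phi)$ |
|---|---|---|
| 1 | $1+\delta\phi_j$ | $\delta^2a_j(\theta)$ |
| 2 | $1-\delta\phi_j$ | $\delta^2b(\theta)$ |
| 3 | $1+\delta\theta_j$ | $\phi_j$ |
| 4 | $1$ | $-\phi_j+\delta\theta_j^2/2+\delta^3\phi_j^2/2$ |

The income effects of types 1 and 2 will force $\phi\approx g(\theta)$, and those of type 3 will force $\theta\approx\phi$. With $\mu:=m/(32\sqrt D)$, the utility functions, of Gorman (1961) type, are
$$u^i(y,t):=(1-\delta)\min_{q'\in P}\frac{t+q'\cdot y+\mu f^i(z(q'))}{w^i(z(q'))}.\tag{8}$$
Each is a minimum of affine functions that satisfy (U1) and (U2). So we have a $\lambda$-economy, and (i) holds.

For $z\in Z$, put $\nu^i(z):=f^i(z)/w^i(z)$. The convex function $f^i-\nu^i(z)w^i$ vanishes at $z$. It has a subgradient there of $\ell_1$-norm at most $2$. Indeed, the bounds are $2C\delta^2+2M\delta^3$ for types 1 and 2, $1+2\delta$ for type 3, and $1+\delta+\delta^3$ for type 4.

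*Step 3: indirect utilities.* Given $q\in Q$, let $\tilde q$ be a point of $P$ nearest to $q$ in the $\ell_1$-norm, and put $z=(\theta,\phi):=z(\tilde q)$. This is the rule in (ii). We claim that
$$V^i(q)\ge(1-\delta)\,\mu\,\nu^i(z).\tag{9}$$
Let $a$ be the subgradient from Step 2, and put $y:=-\frac14\sum_ka_kh_k$. Then $\|y\|_\infty\le1/2$. For $q'\in P$ and $z':=z(q')$ we have $(q'-\tilde q)\cdot y=-\mu\,a\cdot(z'-z)$. The subgradient inequality therefore gives
$$(q'-\tilde q)\cdot y+\mu f^i(z')\ge\mu\,\nu^i(z)\,w^i(z').$$
By the minimax theorem there is $\zeta\in B$ with $(q'-q)\cdot\zeta\ge\|\tilde q-q\|_1$ for all $q'\in P$. Since $(\tilde q-q)\cdot y\ge-\|\tilde q-q\|_1/2$, it follows that
$$(q'-q)\cdot(y+\zeta/2)\ge(q'-\tilde q)\cdot y.$$
Substituting the trade $y+\zeta/2\in B$, paid for at the prices $q$, in (8) proves (9).

*Step 4: the equilibrium inequality.* Let $(q,y)$ be $\varepsilon$-Walrasian. Take any $z'\in Z$, and $q'\in P$ with $z(q')=z'$. By (8) and $\sum_iy^i=0$,
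$$\sum_iw^i(z')\,U^i(y^i,q)\le(1-\delta)\,\mu\sum_if^i(z').$$
Together with (9), this gives $\sum_iw^i(z')\,r^i\ge(1-\delta)\,\mu\,d\,\Psi(z')$, where
$$\Psi(z'):=\frac1d\sum_i\Big[\nu^i(z)\big(w^i(z')-w^i(z)\big)-\big(f^i(z')-f^i(z)\big)\Big].$$
Now $r^i\ge0$, $\sum_ir^i\le4dm\varepsilon$, and $w^i\le3(1-\delta)$. Hence $\Psi(z')\le384\sqrt{2d}\,\varepsilon$. Take $\varepsilon=c_2/\sqrt d$, with $c_2$ so small that
$$\Psi(z')\le\delta^3\gamma^2/16\qquad\text{for all }z'\in Z.\tag{10}$$

*Step 5: the fixed point.* We use $|1/(1+\delta x)-1|\le2\delta$ for $x\in[-1,1]$.

First take $z'=(\theta,g(\theta))$, and write $g_j$ for $g_j(\theta)$. The terms linear in $\phi_j$ of types 3 and 4 cancel. The four traders with index $j$ contribute
$$\delta^3\left[\Big(\frac{a_j(\theta)}{1+\delta\phi_j}-\frac{b(\theta)}{1-\delta\phi_j}\Big)(g_j-\phi_j)-\frac{g_j^2-\phi_j^2}2\right].$$
By (7), the first factor is within $\gamma^2/64+4M\delta\le\gamma^2/32$ of $g_j$. Therefore
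$$\Psi(z')\ge\delta^3\big(\tfrac12|g(\theta)-\phi|^2-\gamma^2/16\big),$$
and (10) gives $|g(\theta)-\phi|\le\gamma/2$.

Next take $z'=(\phi,\phi)$. For each $j$, types 1 and 2 together contribute at least $-4M\delta^2$. Types 3 and 4 contribute
$$\delta\left[\frac{\phi_j(\phi_j-\theta_j)}{1+\delta\theta_j}-\frac{\phi_j^2-\theta_j^2}2\right]\ge\delta\left[\frac{(\phi_j-\theta_j)^2}2-4\delta\right].$$
Hence $\Psi(z')\ge\delta(\frac12|\phi-\theta|^2-\gamma^2/32)$, and (10) gives $|\phi-\theta|\le\gamma/2$. Thus $|g(\theta)-\theta|\le\gamma$. $\square$

**Proof of Theorem 10.** Take $L$ and $\gamma$ from Proposition 8, and $c_2\le1/15$ from Proposition 12. Let $d$ be the largest even integer not exceeding $c_2^2/\varepsilon^2$, so that $4d\le200d\le1/\varepsilon^2$. By Proposition 12(i), every trader can be simulated by Alice or by Bob. By Proposition 12(ii), the prices found by the procedure solve their fixed-point problem. The procedure therefore uses at least $\exp(c_1d)$ bits. $\square$

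**Remarks.** *(a)* In these economies, a round of messages of the size used in Section 4 carries only polynomially many bits in $1/\varepsilon$. A procedure can be cut off at three times its expected duration, so Theorem 10 bounds expected rounds as well. For each fixed $\lambda<1$, the optimal worst-case expected number of such rounds is therefore $\exp(\Theta(1/\varepsilon^2))$, and the random-arrival procedure attains it.

*(b)* The constants in the two exponents do not match in their dependence on $\lambda$. We also do not know whether the exponent $1/\varepsilon^4$ in Corollary 6 can be lowered to $1/\varepsilon^2$.
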